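\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\samples}{\mathcal{M}}
\newcommand{\tv}[1]{\|#1\|_{\edges}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{When is Network Lasso a Flow Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network Lasso (nLasso) learns a clustered graph signal from a few labels. For scalar signals, computing nLasso and deciding whether it is accurate are both network flow problems. In this paper we classify all norms for the vector case. If the norm is $\ell_1$ in some basis, both tasks reduce to flows. For every other norm, both are as hard as general linear programming under nearly linear time reductions, and the set of edge weights for which nLasso is accurate can approximate any convex body. For the Euclidean norm, three labelled nodes suffice for hardness. We also show that total variation denoising of a two-channel image, and isotropic total variation denoising of a grey image, are as hard as dense linear programming.
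\end{abstract}

\section{Introduction}

Many datasets come with a graph whose edges join similar data points, and with labels for only a few of these points. The network Lasso \cite{Hallac} fills in the missing labels by penalizing the total variation (TV), a weighted sum of the norms of signal differences across edges. Two basic questions are when it recovers the true signal and how fast it can be computed on a massive graph.

For scalar signals, network flows answer both questions. Flows certify accuracy \cite{JTM} and solve the dual problem \cite{JungDual}, and nLasso can be computed to high precision in almost linear time \cite{Hochbaum,Chen}. For signals in $\R^p$ with the Euclidean norm, Tran, Basirian and Jung \cite{TBJ} certify accuracy by routing one scalar flow per coordinate. Their condition is sufficient only, and it requires a margin of $\sqrt p$. Flow techniques also give fast approximation algorithms, whose cost grows polynomially in the inverse precision \cite{Chin}. One may therefore hope for a complete flow theory of the vector case, with an exact accuracy test and an almost linear time solver.

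In this paper we show that such a theory would solve all linear programs in almost linear time. This holds for every norm that is not $\ell_1$ in some basis (Theorem~\ref{thm_main}). We then show, without any complexity assumption, that exact accuracy conditions for these norms can have arbitrary convex shape (Theorem~\ref{thm_shape}). Finally, we obtain hardness on the unweighted pixel grid (Theorem~\ref{thm_image}). There, a dense $m\times n$ linear program becomes a two-channel image with $(m+3)\times(n+3)$ pixels. Hardness extends to the standard isotropic discretization \cite{Chambolle} of the Rudin--Osher--Fatemi model \cite{ROF} for grey images.

The closest earlier results concern particular polyhedral problems. Itai \cite{Itai} reduced linear programming to directed two-commodity flow, and Ding, Kyng and Zhang \cite{DKZ} made this reduction nearly linear and stable under errors. Pr\r{u}\v{s}a and Werner \cite{PW} proved that the linear relaxation of the Potts model is as hard as any linear program. With three classes, this is essentially nLasso for a hexagonal norm. For isotropic TV, Kyng and Zhang \cite{KZ} proved hardness of a class of linear systems that arise in interior point methods. Their result restricts one family of algorithms, whereas ours concerns the minimization problem itself.

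\section{Problem Formulation}

Fix a dimension $p$ and a norm $\|\cdot\|$ on $\R^p$, with dual norm $\|\cdot\|_*$. The Euclidean norm is written $|\cdot|$. We call $\|\cdot\|$ \emph{separable} if $\|z\|=\|Tz\|_1$ for an invertible matrix $T$. Constants $C$, and those in $O(\cdot)$, depend only on the norm and may change between occurrences.

Let $\graph=(\nodes,\edges)$ be a connected data graph with $N$ nodes and edge weights $W_e\ge0$. Orient its edges arbitrarily. For a graph signal $x:\nodes\to\R^p$ and an edge $e=(i,j)$, put $x[e]:=x[j]-x[i]$ and
\[
\tv{x}:=\sum_{e\in\edges}W_e\|x[e]\|.
\]
The true signal $\bar x$ is clustered, that is, constant on each part of a partition of $\nodes$. We observe noiseless labels $y[i]=\bar x[i]$ on a sampling set $\samples$. As in \cite{TBJ}, nLasso is
\begin{equation}\label{eq_nlasso}
\min_x\ \sum_{i\in\samples}\|x[i]-y[i]\|_1+\lambda\tv{x}.
\end{equation}
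We take $0<\lambda\le 1/(2\kappa_0\sum_eW_e)$, where $\|z\|\le\kappa_0\|z\|_1$ for all $z$. Overwriting $x$ by $y$ on $\samples$ then lowers the objective by at least half of the first sum. Hence \eqref{eq_nlasso} has the same solutions as
\begin{equation}\label{eq_tvmin}
\min_x\ \tv{x}\quad\text{subject to }x[i]=y[i]\text{ for }i\in\samples.
\end{equation}
We call nLasso \emph{accurate} if $\bar x$ is the unique solution. An admissible signal is \emph{$\delta$-optimal} if its objective exceeds the minimum by at most $\delta$. The same overwriting turns a $\lambda\delta$-optimal signal for \eqref{eq_nlasso} into a $\delta$-optimal signal for \eqref{eq_tvmin}.

We compare nLasso with linear programming in the following form. The input is an integer $L\ge1$ and a matrix $A\in\mathbb Z^{m\times n}$ without zero rows or columns. It has $s\le2^L$ nonzero entries, each of magnitude at most $2^L$. Put $\varepsilon:=2^{-L}$. An \emph{$\varepsilon$-solution} is a vector $t$ with
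\begin{equation}\label{eq_lp}
t\ge0,\qquad \sum_{j=1}^n t_j=1,\qquad \|At\|_\infty\le\varepsilon.
\end{equation}
We call $A$ \emph{feasible} if such a $t$ exists with $At=0$. The task is to find an $\varepsilon$-solution whenever $A$ is feasible.

This form is general. A system $B\xi=b$, $\xi\ge0$, $\sum_j\xi_j\le R$ becomes
\[
B\xi-b\sigma=0,\qquad \xi_0+\sum_j\xi_j-R\sigma=0
\]
in the variables $t=(\xi_0,\xi,\sigma)$. An $\varepsilon$-solution has $(R+1)\sigma\ge1-\varepsilon$, so $\xi/\sigma$ satisfies the original system up to $2(R+1)\varepsilon$. Slack variables handle inequalities, and bisection handles an objective.

An \emph{$L$-bit instance} of nLasso has rational data with $L$-bit numerators and a common $L$-bit denominator. For an arbitrary norm, our algorithms are given the first $O(L)$ digits of finitely many real constants that depend only on the norm. For the Euclidean norm no such advice is needed. The same holds for every norm that is semialgebraic over $\mathbb Q$: the constants are specified by first-order conditions, so they can be chosen algebraic.

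\section{When is Network Lasso a Flow Problem?}

A vector flow that saturates an edge can prescribe the direction of the signal difference on that edge while leaving its length free. We use these lengths as the variables of a linear program.

\begin{definition}\label{def_enc}
Consider a connected graph with unit weights and edge vectors $h[e]$ satisfying $\|h[e]\|_*\le1$. The \emph{slack} of a signal is
\[
S(x):=\sum_{e\in\edges}\big(\|x[e]\|-\ip{h[e]}{x[e]}\big),
\]
a sum of nonnegative terms. The graph and its edge vectors \emph{encode} $A$ with tolerance $\eta\in(0,1)$ if the following conditions hold.
\begin{itemize}
\item[(E1)] If $A$ is feasible, some nonconstant signal has zero slack.
\item[(E2)] From every nonconstant $x$ with $S(x)\le\eta\tv{x}$, an $\varepsilon$-solution can be read off in time $|\edges|L^{O(1)}$.
\end{itemize}
\end{definition}

Lemma~\ref{lem_enc} below provides encodings for every norm that is not separable. They lead to our main result.

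\begin{theorem}\label{thm_main}
\begin{itemize}
\item[(a)] If the norm is separable, a $2^{-L}$-optimal signal for an $L$-bit instance of \eqref{eq_tvmin} can be found in time $|\edges|^{1+o(1)}L^{O(1)}$.
\item[(b)] Suppose the norm is not separable. From $A$ one can construct, in time $sL^{O(1)}$, a number $\delta=2^{-O(L)}$ and an $O(L)$-bit instance of \eqref{eq_tvmin} with $O(sL)$ edges. Its true signal $\bar x$ has $2p+1$ clusters, each containing one sampled node, and:
\begin{itemize}
\item[(i)] if $A$ has no $\varepsilon$-solution, nLasso is accurate;
\item[(ii)] if $A$ is feasible, $\bar x$ is not $\delta$-optimal, and every $\delta$-optimal signal yields an $\varepsilon$-solution in time $sL^{O(1)}$.
\end{itemize}
\item[(c)] For the Euclidean norm and any $p\ge2$, statement (b) holds with three clusters and three sampled nodes.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply $T$ to the labels and round them to $O(L+\log|\edges|)$ bits. The problem splits into $p$ scalar problems. The level sets of a scalar solution are minimum cuts. Bisection on the range of values therefore solves each problem with one round of minimum cuts per bit, on graphs of total size $O(|\edges|)$ per round \cite{Hochbaum}. A round takes time $|\edges|^{1+o(1)}L^{O(1)}$ by the maximum flow algorithm of \cite{Chen}.

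(b) Lemma~\ref{lem_enc} gives an encoding $\graph=(\nodes,\edges)$ with $O(sL)$ edges, maximum degree three and tolerance $\eta=2^{-O(L)}$. Define the demands $d[i]$ of its flow by the identity
\begin{equation}\label{eq_demand}
\sum_{i\in\nodes}\ip{d[i]}{x[i]}=\sum_{e\in\edges}\ip{h[e]}{x[e]}.
\end{equation}
They satisfy $\|d[i]\|_*\le3$. With $\mu:=1-\eta/2$, put
\begin{equation}\label{eq_F}
F(x):=\mu\tv{x}-\sum_{i\in\nodes}\ip{d[i]}{x[i]}=S(x)-\tfrac{\eta}{2}\tv{x}.
\end{equation}
Fix a node $o$. If $A$ is feasible, translating and scaling the signal in (E1) gives a signal $v$ with
\begin{equation}\label{eq_test}
v[o]=0,\qquad \tv{v}=1,\qquad \max_i|v[i]|\le C,\qquad F(v)=-\eta/2.
\end{equation}

We realize the demands by boundary edges. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. The gradients of the norm at such points span $\R^p$, since otherwise the norm would be constant along some direction. Hence there are points $a_1,\dots,a_p$ and a basis $g_1,\dots,g_p$ with
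\begin{equation}\label{eq_smooth}
0\le\|a_l+z\|-\|a_l\|-\ip{g_l}{z}\le C|z|^2\qquad\text{for all }z.
\end{equation}
For $z$ away from zero, the upper bound follows from Lipschitz continuity.

Give the edges of $\graph$ weight $\mu$. Add $2p$ sampled nodes with labels $\pm a_l$, each forming its own cluster. The remaining cluster is $\nodes$, on which $\bar x=0$, and its sampled node is $o$. Write $d[i]=\sum_l\beta_{il}g_l$. Whenever $\beta_{il}\ne0$, join $i$ to the node labelled $\operatorname{sign}(\beta_{il})a_l$ with weight $|\beta_{il}|$.

For a signal $x$ matching the labels, let $D(x)$ be its TV on the enlarged graph minus that of $\bar x$. By \eqref{eq_smooth},
\begin{equation}\label{eq_sandwich}
F(x)\le D(x)\le F(x)+C\sum_{i\in\nodes}|x[i]|^2.
\end{equation}
Suppose $x\ne\bar x$ and $D(x)\le0$. Then $x$ is nonconstant on $\nodes$, because $x[o]=0$. By \eqref{eq_F} and (E2), it yields an $\varepsilon$-solution. This proves (i). If $A$ is feasible, then
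\[
D(\tau v)\le-\tau\eta/2+CN\tau^2.
\]
For $\tau=\eta/(4CN)$ the right side is at most $-3\delta$ for some $\delta=2^{-O(L)}$. Every $\delta$-optimal signal thus has $D(x)<0$, which proves (ii).

It remains to round the $a_l$ and the weights to a precision $\gamma$. The convex function in \eqref{eq_smooth} is $O(\gamma^2)$ on the ball of radius $2\gamma$. So every subgradient of the norm at the rounded $a_l$ equals $g_l+O(\gamma)$. The lower bound in \eqref{eq_sandwich} therefore loses at most
\[
C\gamma\sum_{i\in\nodes}|x[i]|\le C\gamma N\tv{x},
\]
and $D(\tau v)$ changes by at most $C\gamma N$. Choose $\gamma=2^{-O(L)}$ with $C\gamma N\le\min\{\eta/2,\delta\}$. Both arguments then still apply.

(c) For the Euclidean norm, Lemma~\ref{lem_enc} gives demands with entries in $\frac15\mathbb Z$, supported on the first two coordinates. Put $e_1=(1,0)$ and $a_\pm=(4/5,\pm3/5)$, padded with zeros. Give the edges of $\graph$ weight $\mu$ and add three nodes with labels $0,a_+,a_-$. These are the only sampled nodes. Again $\bar x=0$ on $\nodes$. Join each $i\in\nodes$ to the three new nodes with the respective weights $8,w_{i+},w_{i-}$, where
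\[
w_{i\pm}:=\tfrac58(8+d_1[i])\pm\tfrac56d_2[i]>0.
\]
Since $w_{i+}a_++w_{i-}a_-=8e_1+d[i]$, the excess TV is
\begin{equation}\label{eq_three}
D(x)=F(x)+8\sum_i\big(|x[i]|-\ip{e_1}{x[i]}\big)
+\sum_{i,\pm}w_{i\pm}\big(|a_\pm-x[i]|-1+\ip{a_\pm}{x[i]}\big).
\end{equation}
For a unit vector $a$ we have $0\le|a+z|-1-\ip az\le|z|^2/2$. In particular $D\ge F$.

If $x$ equals a constant $z\ne0$ on $\nodes$, then $D(x)>0$. Indeed, $F(x)=0$, the first sum vanishes only for $z\in\R_+e_1$, and for such $z$ the second sum is positive. So every $x\ne\bar x$ with $D(x)\le0$ again yields an $\varepsilon$-solution. If $A$ is feasible, take $x[i]=\tau^2(e_1+\tau v[i])$ with $0<\tau\le1$. Then \eqref{eq_three} gives
\[
D(x)\le-\tau^3\eta/2+CN\tau^4,
\]
and we conclude as in (b), with $\tau=\eta/(4CN)$. No rounding is needed.
\end{proof}

Consequently, for any norm that is not separable, an nLasso solver with running time $|\edges|^{a}L^{O(1)}$, $a\ge1$, solves \eqref{eq_lp} in time $s^aL^{O(1)}$. An accuracy test with that running time distinguishes feasible programs from those without an $\varepsilon$-solution. For the Euclidean norm there is also a reduction in the other direction, since each norm constraint can be approximated within a factor $1+\delta$ using $O(p\log(1/\delta))$ linear constraints and auxiliary variables \cite{BTN}.

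The number three in (c) is the smallest for which nLasso is not a scalar problem. Two label values lie on a line $a+\R u$ with $\|u\|=1$. Choose $h$ with $\|h\|_*=\ip hu=1$. The projection $z\mapsto a+\ip h{z-a}u$ fixes the labels and does not increase TV.

We now construct the encodings. Since the norm may have flat faces and corners, we first need directions that a flow can prescribe in a stable way.

\begin{definition}
A vector $u$ with $\|u\|=1$ is \emph{sharp} if there are a vector $h_u$ with $\|h_u\|_*=\ip{h_u}{u}=1$ and a constant $C_u$ such that
\begin{equation}\label{eq_sharp}
\big|z-\|z\|u\big|^2\le C_u\|z\|\big(\|z\|-\ip{h_u}{z}\big)\qquad\text{for all }z.
\end{equation}
\end{definition}

For the Euclidean norm every unit vector is sharp, with $h_u=u$ and $C_u=2$. The next proof finds sharp vectors in general by the farthest point argument of Straszewicz \cite{Straszewicz}. It reduces integer coefficients to additions as in \cite{Itai}, and performs each addition by a version of von Staudt's classical construction with parallel lines.

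\begin{lemma}\label{lem_enc}
If the norm is not separable, every $A$ has an encoding with $O(sL)$ edges, maximum degree three and tolerance $2^{-O(L)}$. It can be constructed in time $sL^{O(1)}$. For the Euclidean norm, all $h[e]$ can be taken from $\{0,(1,0),(0,1),(3/5,4/5)\}$.
\end{lemma}

\begin{proof}
\emph{Directions.} Let $\mathcal B$ be the unit ball. Given $w\in\R^p$, let $u\in\mathcal B$ maximize $|u-w|$. Then $\|u\|=1$, and expanding $|b-w|^2\le|u-w|^2$ gives
\[
|b-u|^2\le2\ip{u-w}{u-b}\qquad\text{for all }b\in\mathcal B.
\]
Taking $b=0$ shows that $\ip{u-w}{u}>0$. Taking $b=z/\|z\|$ then shows that $u$ is sharp, with $h_u=(u-w)/\ip{u-w}{u}$.

For $w=-Rg$, the point $u$ maximizes $\ip gb+|b|^2/(2R)$ over $\mathcal B$. Letting $R\to\infty$, we see that every linear functional has the same supremum over the sharp vectors as over $\mathcal B$. So $\mathcal B$ is their closed convex hull, and they include a basis. If all of them were parallel to vectors of that basis, the norm would be separable. Since the set of sharp vectors is symmetric, we obtain sharp vectors $u_0,\dots,u_k$ with
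\begin{equation}\label{eq_circuit}
u_0=\alpha_1u_1+\dots+\alpha_ku_k,\qquad k\ge2,\quad\alpha_l>0,
\end{equation}
where $u_1,\dots,u_k$ are linearly independent. In the Euclidean case take $u_1=(1,0)$, $u_2=(0,1)$ and $u_0=(3/5,4/5)$. An edge has \emph{type $l$} if $h[e]=h_{u_l}$. It is a \emph{tie} if $h[e]=0$.

\emph{Construction.} Starting from $t_1,\dots,t_n$, form the multiples $2^rt_j$, $r\le L$, by repeated doubling. Add these multiples to form $(A^+t)_i$ and $(A^-t)_i$ for each row $i$, where $A^\pm$ are the positive and negative parts of $A$. This takes $O(sL)$ additions $c=a+b$, each defining a new variable from two earlier, possibly equal, ones. Every variable is a nonnegative integer combination of the $t_j$, with coefficient sum at most $\Omega:=4^L$.

Create a root $o$, which also represents an empty sum. For each variable $a$, create a node $a$ and an edge $(o,a)$ of type $0$. For each addition $c=a+b$, insert
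\begin{itemize}
\item a path from $o$ to $a$ whose edges have types $1,\dots,k$ in this order;
\item a second such path from $b$ to $c$;
\item an edge $(o',b')$ of type $0$, where $o'$ and $b'$ are the first inner nodes of these paths.
\end{itemize}
All inner nodes are new. For each row, put a tie between the nodes representing $(A^+t)_i$ and $(A^-t)_i$. Finally, replace every node by a path of ties with one copy of the node per incident edge. The maximum degree is now three.

\emph{Condition (E1).} Let $t\ge0$ be nonzero with $At=0$. Place $o$ at zero and each variable $a$ at $au_0$. In both paths for $c=a+b$, let the $l$th edge have difference $a\alpha_lu_l$. By \eqref{eq_circuit}, the paths end at the correct points. The edge $(o',b')$ has difference $bu_0$, and every tie has difference zero. The slack is therefore zero.

\emph{Condition (E2).} Normalize $\tv{x}=1$, assume $S(x)\le\eta$, and put $\zeta:=\sqrt\eta$. The ties have total length at most $\eta$. By \eqref{eq_sharp}, each edge of type $l$ satisfies
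\[
x[e]=\|x[e]\|u_l+O(\zeta).
\]
Let $\tilde a$ be the length of the edge $(o,a)$. For an addition $c=a+b$, let $r_l$ and $r_l'$ be the edge lengths along its two paths, and let $\rho$ be the length of $(o',b')$. Summing signal differences around three cycles gives
\begin{gather*}
\sum_lr_lu_l=\tilde au_0+O(\zeta),\qquad
\sum_lr_l'u_l=(\tilde c-\tilde b)u_0+O(\zeta),\\
r_1u_1+\rho u_0=\tilde bu_0+r_1'u_1+O(\zeta).
\end{gather*}
The first two relations imply $r_l=\alpha_l\tilde a+O(\zeta)$ and $r_l'=\alpha_l(\tilde c-\tilde b)+O(\zeta)$. Since $k\ge2$, the vectors $u_0,u_1$ are independent. The third relation thus implies $r_1=r_1'+O(\zeta)$ and $\rho=\tilde b+O(\zeta)$. Hence
\[
\tilde c=\tilde a+\tilde b+O(\zeta).
\]
By induction, the length for a variable with coefficient sum $\omega$ differs by at most $C(\omega-1)\zeta$ from the corresponding combination of the $\tilde t_j$. Put $\sigma:=\sum_j\tilde t_j$. Using the ties for the rows, and then adding up all edge lengths, we get
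\[
\|A\tilde t\|_\infty\le C\Omega\zeta,\qquad
1\le C|\edges|\Omega(\sigma+\zeta).
\]
Take $\eta=2^{-C'L}$ with a sufficiently large integer $C'$. Then $\sigma\ge1/(2C|\edges|\Omega)$, and $\tilde t/\sigma$ is an $\varepsilon$-solution. The same bounds hold for nonnegative approximations of the $\tilde t_j$ within $O(\zeta)$. Such approximations are given by $\max\{0,\ip{h[e]}{x[e]}\}$, evaluated to $O(L)$ digits.
\end{proof}

Our second result concerns the form of accuracy conditions and involves no model of computation. For $p=1$, decomposing a perturbation into level sets shows that $\bar x$ is optimal exactly when its TV cannot be lowered by slightly raising or lowering a set of unsampled nodes. These are cut conditions, that is, linear inequalities in the edge weights with coefficients $0$ and $\pm1$. For vector signals, every convex shape occurs.

\begin{theorem}\label{thm_shape}
Suppose the norm is not separable. Let $K\subset\R^q$ be a compact convex set with zero in its interior, and let $0<\gamma<1$. There is an instance of \eqref{eq_tvmin} with $2p+1$ clusters, each containing one sampled node, with the following property. It has $q$ boundary edges with positive weights $w_j+\kappa\theta_j$, where $\kappa>0$ and $\theta\in2K$, and all its other data are independent of $\theta$. The nLasso is accurate for $\theta\in K$, while $\bar x$ is not a solution for $\theta\in 2K\setminus(1+\gamma)K$.
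\end{theorem}

\begin{proof}
Approximate $K$ by a rational polytope. This gives integer vectors $f^1,\dots,f^n$ and an integer $Q>0$ such that $\max_r\ip{f^r}{\theta}$ is less than $Q$ on $K$ and greater than $Q$ outside $(1+\gamma)K$. Let $Q':=2+\max_{r,j}|f^r_j|$. Use the additions from Lemma~\ref{lem_enc}, without ties for rows, to create distinct nodes for the variables
\[
b=Q'\sum_rt_r,\qquad c=(Q'+Q)\sum_rt_r,\qquad v_j=\sum_r(Q'+f^r_j)t_r.
\]
By the proof of that lemma with $\zeta=0$, the signals with zero slack are, up to translation, exactly those generated by vectors $t\ge0$. Under the normalization $x[b]=0$ they satisfy
\begin{equation}\label{eq_positions}
x[c]=Q\sum_rt_r\,u_0,\qquad x[v_j]=\sum_rf^r_jt_r\,u_0.
\end{equation}

Attach the $2p$ labelled nodes as in the proof of Theorem~\ref{thm_main}(b), now with $\mu=1$ and with $b$ as the sampled node of $\nodes$. After reordering the pairs $(a_l,g_l)$ and changing a sign, we may assume $\ip{g_1}{u_0}>0$. Add $1+\kappa\theta_j$ to the weight between $v_j$ and the node labelled $a_1$. Add $1$ to the weight between $v_j$ and the node labelled $-a_1$, and add $\kappa$ to the weight between $c$ and that node. Then \eqref{eq_sandwich} holds, with a constant depending on the instance, for
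\[
F(x)=S(x)+\kappa\,\ell_\theta(x),\qquad
\ell_\theta(x):=\ip{g_1}{x[c]}-\sum_j\theta_j\ip{g_1}{x[v_j]}.
\]
On signals with zero slack, \eqref{eq_positions} gives
\[
\ell_\theta(x)=\ip{g_1}{u_0}\sum_rt_r\big(Q-\ip{f^r}{\theta}\big).
\]
Consider the compact set of pairs $(\theta,x)$ with $\theta\in K$, $x[b]=0$ and $\tv{x}=1$. On its closed subset where $\ell_\theta(x)\le0$, the slack never vanishes, so it has a positive lower bound. For small enough $\kappa$, we thus have $F>0$ on the whole set, and all the variable weights are positive for $\theta\in 2K$. By homogeneity and \eqref{eq_sandwich}, nLasso is accurate for $\theta\in K$.

If $\theta\notin(1+\gamma)K$, some coordinate vector $t$ generates a signal $x$ with $F(x)<0$. By \eqref{eq_sandwich}, $D(\tau x)<0$ for small $\tau>0$.
\end{proof}

\section{When is Image Denoising a Flow Problem?}

If all nodes carry noisy labels, nLasso is commonly used with the squared loss,
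\begin{equation}\label{eq_denoise}
\min_x\ \frac12\sum_{i\in\nodes}|x[i]-y[i]|^2+\lambda\tv{x}.
\end{equation}
For the Euclidean norm this is convex clustering \cite{Hocking}. On a grid graph it is TV denoising of an image with $p$ channels.

For a grey image $x:\{0,\dots,R\}^2\to\R$, the standard isotropic model \cite{Chambolle} replaces $\tv{x}$ by
\begin{equation}\label{eq_iso}
\sum_{i,j}|\nabla x[i,j]|,\qquad
\nabla x[i,j]:=\big(x[i+1,j]-x[i,j],\ x[i,j+1]-x[i,j]\big).
\end{equation}
Differences that leave the image are set to zero. If $|\cdot|$ in \eqref{eq_iso} is replaced by the $\ell_1$-norm, the model is a scalar nLasso and is solvable in almost linear time \cite{Hochbaum,Chen}. Using the Euclidean norm, either across two channels or across the two spatial directions, makes it as hard as dense linear programming.

\begin{theorem}\label{thm_image}
In each of the following settings, one can construct from $A$ an $O(L)$-bit instance of \eqref{eq_denoise} and a number $\delta=2^{-O(L)}$, in time $NL^{O(1)}$:
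\begin{itemize}
\item[(a)] any norm that is not separable, on an unweighted graph with $O(sL)$ nodes and maximum degree three;
\item[(b)] the Euclidean norm with $p=2$, on the unweighted $(m+3)\times(n+3)$ grid;
\item[(c)] the isotropic TV \eqref{eq_iso}, on a grey image with side length $O(m+n)$.
\end{itemize}
If $A$ has no $\varepsilon$-solution, the minimizer is zero. If $A$ is feasible, zero is not $\delta$-optimal, and every $\delta$-optimal signal yields an $\varepsilon$-solution in time $NL^{O(1)}$.
\end{theorem}

\begin{proof}
(a) Take any encoding with tolerance $\eta=2^{-O(L)}$. Round each $h[e]$ within $\eta/4$ in the dual norm, and let $y$ be the demands \eqref{eq_demand} of the rounded flow. Set $\lambda=1-\eta/2$. The objective minus its value at zero is
\[
\tfrac12\sum_i|x[i]|^2+\widehat F(x),\qquad\text{where }|\widehat F(x)-F(x)|\le\tfrac\eta4\tv{x}.
\]
If this is nonpositive and $x\ne0$, then $\widehat F(x)<0$. So $x$ is nonconstant and (E2) applies. If $A$ is feasible, its value at $\tau v$ is at most $CN\tau^2-\tau\eta/4$ by \eqref{eq_test}. For $\tau=\eta/(8CN)$ this is at most $-2\delta$ for some $\delta=2^{-O(L)}$. Together with Lemma~\ref{lem_enc}, this proves (a).

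The same argument applies to \eqref{eq_iso}, with pixels in place of edges and $\nabla x[i,j]$ in place of $x[e]$ in Definition~\ref{def_enc}. It therefore remains to construct encodings for (b) and (c). When checking (E2), we normalize the TV to one, assume $S(x)\le\eta$ and put $\zeta=\sqrt\eta$. By \eqref{eq_sharp}, each difference vector is then within $O(\zeta)$ of the ray $\R_+h$ assigned to it. For $h=0$, this ray is the point zero.

(b) Let $U=2^L$, and define the matrix
\[
B:=\begin{pmatrix}1&0&-1\\ 1&-\mathbf 1^T&0\\ U\mathbf 1&A&-U\mathbf 1\end{pmatrix}
\]
with $m'=m+2$ rows and $n'=n+2$ columns. Put $c_{ij}:=\sum_{r\le i}B_{rj}$, so that $c_{0j}=0$. On the grid $\{0,\dots,m'\}\times\{0,\dots,n'\}$, assign the following edge vectors:
\begin{itemize}
\item the horizontal edge from $(i,j-1)$ to $(i,j)$ has $h=(1,c_{ij})/|(1,c_{ij})|$;
\item the vertical edge from $(i-1,j)$ to $(i,j)$ has $h=(0,1)$ if $0<j<n'$, and is a tie otherwise.
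\end{itemize}

For (E1), let $t$ satisfy \eqref{eq_lp} with $At=0$, and put $\xi=(1,t,1)$. In each row of $B$, the partial sums $\sum_{l\le j}B_{il}\xi_l$ are nonnegative, and they vanish for $j=0$ and $j=n'$. The image
\[
x[i,j]:=\sum_{l\le j}\xi_l\,(1,c_{il})
\]
has horizontal differences $\xi_j(1,c_{ij})$ and vertical differences $(0,\sum_{l\le j}B_{il}\xi_l)$. Its slack is zero.

For (E2), write the horizontal differences as $\xi_{ij}(1,c_{ij})+O(\zeta)$ with $\xi_{ij}\ge0$. Put $\xi_j:=\xi_{0j}$ and $Q:=1+\max|c_{ij}|=2^{O(L)}$. Vertical differences have first coordinate $O(\zeta)$. Summing around a grid square gives $\xi_{ij}=\xi_{i-1,j}+O(\zeta)$, and so $\xi_{ij}=\xi_j+O(m'\zeta)$.

Consecutive rows of the grid are joined by ties at both ends. Comparing the second coordinates of their total differences gives
\[
\|B\xi\|_\infty\le CNQ\zeta.
\]
Each vertical edge is at most as long as the two adjacent rows and one tie together. Therefore
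\[
1\le CNQ\Big(\sum_j\xi_j+N\zeta\Big).
\]
Let $t$ consist of the middle $n$ entries of $\xi$, with sum $\sigma$. By the first two rows of $B$, both remaining entries equal $\sigma+O(NQ\zeta)$. The other rows give $\|At\|_\infty\le CUNQ\zeta$. For a sufficiently small $\eta=2^{-O(L)}$, we obtain $\sigma\ge1/(CNQ)$, and $t/\sigma$ is an $\varepsilon$-solution.

(c) We run a computation along the antidiagonals of the image. Put $J:=4(n+2m)$ and $R:=n+2m+2J$. Layer $k$ is the sequence
\[
u^k_j:=x[R-k-j,j],\qquad 0\le j\le R-k,
\]
and its \emph{increments} are the differences $u^k_{j+1}-u^k_j$.

\emph{Input.} For pixels with $i+j\ge R$, set $h=(0,1)$ if $J\le j<J+n$, and $h=0$ otherwise. Zero slack at these pixels means that $x[i,j]=u^0_j$ there, and that layer $0$ has increments
\[
(\underbrace{0,\dots,0}_{J},\ t_1,\dots,t_n,\ \underbrace{0,\dots,0}_{2m},\ \underbrace{0,\dots,0}_{J}),\qquad t\ge0.
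\]
We call the $2m$ zeros following $t$ the \emph{accumulators}.

\emph{Steps.} The gradient at the pixel holding $u^{k+1}_j$ is $(u^k_j-u^{k+1}_j,\ u^k_{j+1}-u^{k+1}_j)$. Take $h$ to be the unit vector in direction $\pm(-\theta,1-\theta)$. Zero slack at this pixel then means
\begin{equation}\label{eq_rule}
u^{k+1}_j=(1-\theta)u^k_j+\theta u^k_{j+1},\qquad \pm(u^k_{j+1}-u^k_j)\ge0.
\end{equation}
Using $\theta=1$ throughout a layer copies the sequence and drops its first value. Using $\theta=0$ drops its last value. By changing $\theta$ to $\rho$ at selected pixels in the first case, or to $1-\rho$ in the second, we can apply the respective maps
\[
\mathsf L_\rho(a,b)=(\rho a,\ b+(1-\rho)a),\qquad
\mathsf R_\rho(a,b)=(a+(1-\rho)b,\ \rho b)
\]
to any disjoint pairs of adjacent increments away from the ends. A \emph{round} consists of the four steps
\begin{equation}\label{eq_cross}
(a,b)\xrightarrow{\mathsf L_{-1}}(-a,\,2a+b)
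\xrightarrow{\mathsf R_{1/2}}(\tfrac b2,\,a+\tfrac b2)
\xrightarrow{\mathsf L_{2}}(b,\,a)
\xrightarrow{\mathsf R_{1-\kappa}}(b+\kappa a,\,(1-\kappa)a),
\end{equation}
where $\kappa\in[0,1]$ may depend on the pair. Thus $a$ crosses $b$ and passes a fraction $\kappa$ of its value to it. For $a,b\ge0$, every increment in \eqref{eq_cross} has a sign known in advance. We prescribe that sign in \eqref{eq_rule}, and the sign $+$ for all other increments.

\emph{Program.} Now let $B$ be the matrix with rows $A_1^+,A_1^-,\dots,A_m^+,A_m^-$, divided by $2mU$. Its column sums are at most $1/2$. In round $n-j+i$, let variable $j$ cross accumulator $i$ with
\[
\kappa=B_{ij}\Big/\Big(1-\sum_{r<i}B_{rj}\Big).
\]
Just before this round, the two occupy positions $i+j-1$ and $i+j$ among the $n+2m$ working increments. So they are adjacent, and the pairs in a round are disjoint. The amount passed on is $B_{ij}t_j$. After $n+2m-1$ rounds, the accumulators hold $Bt$.

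Next apply $\mathsf L_2(a,b)=(2a,b-a)$ to the two accumulators of each row of $A$. The second increment becomes $-(At)_i/(2mU)$. In the following step use $\theta=0$, except that we put $h=0$ at the $m$ pixels that read these increments. Zero slack forces these increments to vanish. So far we have used fewer than $J$ steps, and only padding has been dropped. In all remaining layers use $\theta=0$ and the sign $+$. Running this program on a nonzero $t\ge0$ with $At=0$ proves (E1).

\emph{Condition (E2).} The increments of layer $0$ are, entry by entry, within $O(\zeta)$ of an input of the stated form with some $t\ge0$. Let $\sigma=\sum_jt_j$. All $\theta$ lie in $[-1,2]$. Each step therefore acts on the vector of increments by the intended linear map, up to an error of $\ell_1$-norm $O(R\zeta)$.

By \eqref{eq_cross}, a complete round has a nonnegative matrix with column sums at most one, so it does not increase $\ell_1$ errors. Neither do the final copying steps. Partial rounds and the last application of $\mathsf L_2$ have bounded norm. All increments are thus within $O(R^2\zeta)$ of those computed exactly from $t$. In the region $i+j\ge R$ we also have $x[i,j]=u^0_j+O(R\zeta)$. Using the $m$ testing pixels, and then summing the norms of all gradients, we get
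\[
\|At\|_\infty\le CmUR^2\zeta,\qquad 1\le CR^2(\sigma+R^2\zeta).
\]
For a sufficiently small $\eta=2^{-O(L)}$, the vector $t/\sigma$ is an $\varepsilon$-solution.
\end{proof}

A high-precision denoiser running in almost linear time, for either (b) or (c), would thus solve dense $n\times n$ programs \eqref{eq_lp} in time $n^{2+o(1)}L^{O(1)}$. We know of no such algorithm, even for systems of linear equations.

Theorems~\ref{thm_main} and~\ref{thm_image} are worst-case reductions and do not give unconditional lower bounds on running time. For polynomially bounded entries and inverse polynomial $\varepsilon$, they require only inverse polynomial precision from the nLasso solver. They do not restrict fast approximation at a fixed relative precision, or sufficient conditions with a margin such as that of \cite{TBJ}.

\end{document}
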